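\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{InformalTheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}

\begin{document}
\title{Optimal Low-Dimensional Euclidean Representations of Finite Metric Spaces via Local Repair of Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much must a $k$-point metric space be distorted to fit into $\R^m$? In 1990, Matou\v{s}ek showed that for fixed even $m$ the answer lies between $k^{2/m}$ and $k^{2/m}\log^{3/2}k$, up to constants. We prove that it is $\Theta(k^{2/m})$. For Euclidean and $\ell_1$ data we also determine the dependence on the dimension. For all even $m\le\log_2k$, the worst-case distortions are $\Theta(k^{2/m})$ and $\Theta(\sqrt m\,k^{2/m})$ respectively, with universal constants. The first of these is the optimal form of the Johnson--Lindenstrauss lemma below logarithmic dimension, and linear maps cannot attain it. Our embeddings are random maps whose few collisions are repaired locally. The results give the optimal worst-case distortion constants, in even representation dimension, for the generalization bounds of Kratsios, Neuman and Pammer.
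\end{abstract}

\section{Introduction}

Data stored on a digital computer lie in a finite metric space. Kratsios, Neuman and Pammer~\cite{KNP} turn this fact into learning guarantees by embedding the space into $\R^m$ and applying concentration of measure there. A small \emph{representation dimension} $m$ gives a fast statistical rate but a large distortion, and the distortion multiplies the bound. Their method therefore rests on a basic question of metric geometry: what is the least distortion with which every $k$-point space embeds into $\R^m$?

\paragraph{The representation problem}
The estimates used in~\cite{KNP} are due to Matou\v{s}ek~\cite{Mat90}. For $3\le m\le\log k$, a random projection embeds any $k$ Euclidean points with distortion $O(k^{2/m}\sqrt{\log(k)/m})$. Bourgain's theorem~\cite{Bou} extends this to all metrics at the price of a further factor $\log k$. For fixed $m$, a topological argument in~\cite{Mat90} gives the lower bound $\Omega(k^{1/\lceil m/2\rceil})$.

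Both logarithms reflect real phenomena. A $1$-Lipschitz map from a sphere of dimension $\log k$ into $\R^m$ shrinks most distances by a factor of order $\sqrt{\log(k)/m}$ or more. A $1$-Lipschitz map from an expander into Hilbert space shrinks most distances by a factor of order $\log k$ or more. We show that these losses need not be multiplied by the topological loss $k^{2/m}$.

\begin{InformalTheorem}[The price of a representation dimension]
For every fixed even $m$, the worst-case distortion of $k$-point metric spaces in $\R^m$ is $\Theta(k^{2/m})$. For Euclidean point sets, the implied constants do not depend on $m$.
\end{InformalTheorem}

\paragraph{Local repair}
We start from a Gaussian Lipschitz map and allow it to have collisions, meaning pairs that are contracted too much. A pair is likely to cause trouble only if one of its endpoints lies in a \emph{light} ball, holding a small fraction $1/V$ of the points. For fixed $m$, the expected number of collisions of this kind is polylogarithmic in $V$. We remove each one by moving its light ball in a fresh random direction. Only a fraction $O(1/V)$ of all pairs is disturbed, so new collisions should be rare. To make this rigorous, we build the initial map so that collisions at different places are nearly pairwise independent.

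\subsection{Summary of contributions}
Theorem~\ref{thm:main} gives upper and lower bounds for Euclidean, $\ell_1$ and general metrics, with universal constants. The upper bounds all follow from Theorem~\ref{thm:adaptive}, a dimension reduction result whose guarantee improves around light balls. Proposition~\ref{prop:linear} shows that nonlinear maps are necessary.

Two questions are not settled here. For fixed odd $m\ge3$ our upper and lower exponents differ. For general metrics and growing even $m\le\log_2k$, we locate the factor in front of $k^{2/m}$ only between $\sqrt m$ and $m$.

\subsection{Outline of paper}
Section~\ref{sec:prelim} fixes notation and lists the results we quote. The main theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:learning} relates them to learning. Section~\ref{sec:proofs} contains their proofs. Linear maps are treated in the Appendix.

\subsection{Comparison with related work}
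\paragraph{Dimension versus distortion}
The order $\Theta(k)$ for $m=1,2$ was found in~\cite{Mat90}. To our knowledge, the exact order was not known in any fixed dimension $m\ge3$; see~\cite{MS,Naor} for accounts of the area. Abraham, Bartal and Neiman~\cite{ABN} obtain distortion $O(k^{1/D}\log k)$ in dimension $O(D)$. In unrestricted dimension, the worst-case distortion is $\Theta(\log k)$ for general metrics~\cite{Bou,LLR} and $\Theta(\sqrt{\log k})$ for subsets of $\ell_1$~\cite{Enflo,CNR}. Our upper bounds reduce to these at $m\approx\log k$. Larsen and Nelson~\cite{LN} proved that random linear maps are essentially optimal for distortion close to $1$, in contrast with the regime studied here.

\paragraph{Techniques}
Guarantees that depend on the rank of a pair go back to embeddings with slack and scaling distortion~\cite{ABN}, and our nets are the density nets of~\cite{CDG}. Lemma~\ref{lem:sketch} is a Lipschitz relative of the inner product estimates behind terminal embeddings~\cite{MMMR,NN}. The repair process is in the spirit of Moser and Tardos~\cite{MT}, although no local lemma is used. Lemma~\ref{lem:model} adapts Bourgain's argument and measured descent~\cite{KLMN}, and its $\ell_1$ case relies on~\cite{CNR}. The use of the van Kampen--Flores theorem for lower bounds is Matou\v{s}ek's idea~\cite{Mat90}. We combine it with randomized rounding to obtain the dependence on $m$.

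\section{Preliminary}\label{sec:prelim}

\subsection{Background and notation}
\paragraph{On distortion}
The distortion of an injective map is the product of its Lipschitz constant and that of its inverse. Let $\tau_m(\X)$ be the infimal distortion of an embedding of $(\X,d)$ into Euclidean $\R^m$. Let $T(k,m)$ be the supremum of $\tau_m(\X)$ over metric spaces with at most $k$ points. Define $T_1(k,m)$ and $T_2(k,m)$ in the same way for subsets of $\ell_1$ and $\ell_2$. Hilbert norms are written $\|\cdot\|$. Unless stated otherwise, $c,C>0$ are universal constants that may change from line to line.

\paragraph{On light balls}
Closed and open balls are written $B(x,r)$ and $B^\circ(x,r)$. Given a $k$-point space and a dimension $m$, put
\[
\theta=\tfrac{17}{16},\qquad V_j=\exp\big(m(\theta^j-1)\big),\qquad j=0,1,2,\dots
\]
Let $r_0\equiv\infty$, and for $j\ge1$ let
\[
r_j(x)=\min\{r\ge0:\card B(x,r)\ge k/V_j\}.
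\]
These radii are nonincreasing in $j$, and $r_j$ is $1$-Lipschitz for $j\ge1$. It is positive everywhere if $V_j<k$ and vanishes identically otherwise. For every $j\ge0$,
\begin{equation}\label{eq:light}
\card B^\circ(x,r_j(x))\le k/V_j.
\end{equation}

\paragraph{On nets}
For $j\ge1$, scan the points in order of nondecreasing $r_j$. Keep $v$ if $B(v,r_j(v))$ is disjoint from the balls kept so far. The kept points form a set $\Net_j$ with $\card\Net_j\le V_j$. For every $x$ there is $v\in\Net_j$ such that
\begin{equation}\label{eq:net}
r_j(v)\le r_j(x)\quad\text{and}\quad d(x,v)\le2r_j(x).
\end{equation}

\subsection{Quoted results}
\begin{itemize}
\item \emph{Johnson--Lindenstrauss}~\cite{JL}. For a finite subset $S$ of a Hilbert space and $0<\gamma<1$, there is a linear map $A$ into $\R^p$, with $p\le C\gamma^{-2}\log(2\card S)$, such that $(1-\gamma)\|u-v\|^2\le\|Au-Av\|^2\le\|u-v\|^2$ on $S$.
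\item \emph{Kirszbraun}~\cite{Kir}. A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.
\item \emph{Van Kampen--Flores}~\cite[Theorem 5.1.1]{MatBU}. Every continuous map from the $h$-skeleton of the $(2h+2)$-simplex into $\R^{2h}$ identifies two points of disjoint faces.
\item \emph{Chang--Naor--Ren}~\cite{CNR}. There are universal $\beta>0$ and $\kappa\ge2$ with the following property. For every finite $\X\subset\ell_1$ and $\sigma>0$ there is a random set $Z_\sigma\subset\X$ such that, whenever $d(x,z)\ge\sigma$, with probability at least $c$,
\begin{equation}\label{eq:CNR}
z\in Z_\sigma\quad\text{and}\quad d(x,Z_\sigma)\ge\beta\sigma\Big(1+\log\frac{\card B(x,\kappa\beta\sigma)}{\card B(x,\beta\sigma)}\Big)^{-1/2}.
\end{equation}
\end{itemize}
The last result is needed only for the upper bound on $T_1$.

\section{Set-up and main results}\label{sec:main}

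\subsection{A result on optimal Euclidean representation}

\begin{theorem}[Dimension versus distortion]\label{thm:main}
Let $k\ge2$ and $m\ge1$, and put $h=\lceil m/2\rceil$ and $m_*=\min\{m,\log_2k\}$. Then, with universal constants,
\begin{enumerate}
\item[(i)] $c\,k^{1/h}\le T_2(k,m)\le C\,k^{2/m}$;
\item[(ii)] $c\sqrt{m_*}\,k^{1/h}\le T_1(k,m)\le C\sqrt{m_*}\,k^{2/m}$;
\item[(iii)] $c\sqrt{m_*}\,k^{1/h}\le T(k,m)\le C\,m_*\,k^{2/m}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For even $m$ we have $1/h=2/m$. For odd $m\ge\sqrt{\log k}$, the two powers of $k$ differ by a factor of at most $e^2$. In both cases the theorem determines $T_1$ and $T_2$ up to universal constants. Table~\ref{tab} compares it with the earlier bounds.
\end{remark}

\begin{table}[h]
\centering
\caption{Worst-case distortion for even $4\le m\le\log k$, up to universal constants}\label{tab}
\begin{tabular}{@{}llll@{}}
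\toprule
Class & Upper bound in \cite{Mat90,KNP} & New upper bound & Lower bound\\
\midrule
Subsets of $\ell_2$ & $k^{2/m}(\log k)^{1/2}m^{-1/2}$ & $k^{2/m}$ & $k^{2/m}$\\
Subsets of $\ell_1$ & $k^{2/m}(\log k)^{3/2}m^{-1/2}$ & $\sqrt m\,k^{2/m}$ & $\sqrt m\,k^{2/m}$\\
All metrics & $k^{2/m}(\log k)^{3/2}m^{-1/2}$ & $m\,k^{2/m}$ & $\sqrt m\,k^{2/m}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A result on adaptive dimension reduction}

\begin{theorem}[Dimension reduction with a gain on light balls]\label{thm:adaptive}
For every $K\ge100$ there is $c_K>0$ with the following property. Let $\Y$ be a set of $k\ge2$ points in a Hilbert space, and let $m\ge1$. Then there is a $1$-Lipschitz map $f:\Y\to\R^m$ such that, for all $x,y\in\Y$ and all integers $t\ge0$,
\[
\|f(x)-f(y)\|\ge c_K\,k^{-2/m}\,K^t\min\{\|x-y\|,r_t(x)\}.
\]
\end{theorem}

The case $t=0$ is the upper bound in Theorem~\ref{thm:main}(i). For other metrics, the gain $K^t$ will pay for the passage to Hilbert space.

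\section{Ramifications on statistical learning}\label{sec:learning}

Let $\mathbb P$ be a probability measure on a $k$-point space $\X$ of diameter $\mathsf d$. Let $\mathbb P^N$ be the empirical measure of $N$ independent samples, and let $\mathcal W$ be the $1$-Wasserstein distance. For $m\ge3$, \cite[Theorem 1]{KNP} gives $\E\,\mathcal W(\mathbb P,\mathbb P^N)\le C\sqrt m\,\tau_m(\X)\,\mathsf d\,N^{-1/m}$. Substituting Theorem~\ref{thm:main} gives the following.

\begin{corollary}[Concentration without logarithmic factors]
For every $m\ge3$,
\[
\E\,\mathcal W(\mathbb P,\mathbb P^N)\le C\,a\sqrt m\,\mathsf d\,(k^2/N)^{1/m},
\]
where $a=1$ if $\X\subset\ell_2$, $a=\sqrt{m_*}$ if $\X\subset\ell_1$, and $a=m_*$ in general.
\end{corollary}

The same substitution applies to the generalization and reconstruction bounds of~\cite[Theorem 2]{KNP}. Our lower bounds are attained on subsets of integer grids, so discreteness alone permits no further improvement of the matching entries in Table~\ref{tab}.

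These worst-case estimates also show the limits of the method. The elementary bound through total variation is $\mathsf d\min\{1,\sqrt{k/N}\}$, and $k^{1/h}N^{-1/m}\ge\min\{1,\sqrt{k/N}\}$ for $m\ge3$. Any substantial statistical gain from a representation dimension must therefore come from spaces that embed better than the worst case.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

In this subsection $C$ may depend on $K$, and on nothing else. We can afford any loss of the form $C^{j+1}$, because $V_j^{1/m}$ grows doubly exponentially in $j$. Let $J$ be the largest index with $V_J<k$.

A \emph{pair} is a set $P=\{x,y\}$ of two distinct points of $\Y$, and $|P|=\|x-y\|$. Its \emph{level} is the largest $j\ge0$ such that
\[
\max\{r_j(x),r_j(y)\}>K^{-j}|P|.
\]
Thus $0\le j\le J$ and
\begin{equation}\label{eq:level}
\max\{r_{j+1}(x),r_{j+1}(y)\}\le K^{-j-1}|P|.
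\end{equation}
A pair of any level is \emph{$j$-close} if $|P|<\max\{r_j(x),r_j(y)\}$, and \emph{$j$-far} otherwise. Every pair is $0$-close. By \eqref{eq:light}, there are at most $k^2/V_j$ pairs that are $j$-close.

Put $\delta=\lambda k^{-2/m}$, where $\lambda\in(0,1)$ will be chosen in terms of $K$. A pair of level $j$ is \emph{bad} for a map $f$ if
\[
\|f(x)-f(y)\|<\delta K^j|P|.
\]
It suffices to find a $4$-Lipschitz map with no bad pairs. Indeed, $K^t\min\{|P|,r_t(x)\}\le K^j|P|$ is clear for $t\le j$, and for $t>j$ it follows from the maximality of $j$.

We first construct low-dimensional features that isolate any given net point.

\begin{lemma}[Lipschitz sketch of inner products]\label{lem:sketch}
Let $u_1,\dots,u_n$ be unit vectors in a Hilbert space $H$, and let $0<\eps<1$. There are $p\le C\eps^{-4}\log(2n)$, a $1$-Lipschitz map $F:H\to\R^p$ with $F(0)=0$, and vectors $e_i$ with $\|e_i\|\le1$, such that
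\[
|\langle F(u),e_i\rangle-\langle u,u_i\rangle|\le\eps\qquad\text{for all $i$ and all unit vectors $u$.}
\]
\end{lemma}

\begin{proof}
Apply the Johnson--Lindenstrauss lemma with $\gamma=\eps^2$ to the set $\{0\}\cup\{\pm u_i/\eps\}_i$. Put $e_i=Au_i$, so that $1-\eps^2\le\|e_i\|^2\le1$. Let $F$ be a Kirszbraun extension of the restriction of $A$ to this set. Expanding $\|F(u)\mp e_i/\eps\|^2\le\|u\mp u_i/\eps\|^2$ gives
\[
\pm\frac2\eps\big(\langle u,u_i\rangle-\langle F(u),e_i\rangle\big)\le1+\frac{1-\|e_i\|^2}{\eps^2}\le2.\qedhere
\]
\end{proof}

\begin{lemma}[Features]\label{lem:features}
Let $0\le j\le J$ and $\eps_j=K^{-2j-2}$. There is a $C^{j+1}$-Lipschitz map $\Psi_j:\Y\to\R^{p_j}$, with $p_j\le C^{j+1}m$, having the following properties. Call $z\mapsto\langle e,\Psi_j(z)\rangle$ a \emph{$j$-functional} if $\|e\|\le1$.
\begin{enumerate}
\item[(i)] For every pair $P=\{x,y\}$ of level $j$ there is a $1$-Lipschitz $j$-functional $g$ with $g(x)-g(y)\ge|P|/4$.
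\item[(ii)] If $j\ge1$, then for every $v\in\Net_{j+1}$ there is a $j$-functional $q$ such that $|q|\le r_j$ everywhere and
\begin{align}
|q(z)|&\le2\eps_j\,r_j(z)&&\text{if }\|z-v\|\ge r_j(v)/8,\label{eq:tail}\\
q(z)&\ge\tfrac12\sqrt{\eps_j}\,r_j(z)&&\text{if }\|z-v\|\le r_j(v)/49.\label{eq:peak}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the Johnson--Lindenstrauss lemma with $\gamma=3/4$ to $\Net_{j+1}$, and extend from the net to a $1$-Lipschitz map $L$ on $\Y$. Its target has dimension at most $Cm\theta^j$. By \eqref{eq:net} and \eqref{eq:level}, both endpoints of a pair of level $j$ lie within $|P|/50$ of the net. Hence
\[
\|L(x)-L(y)\|\ge\big(\tfrac12\cdot\tfrac{24}{25}-\tfrac1{25}\big)|P|\ge|P|/4.
\]
This gives (i) whenever $L$ is a component of $\Psi_j$. We take $\Psi_0=L$.

Let $j\ge1$, and write $r=r_j$ and $\eps=\eps_j$. Define $s>0$ by $(145/144)^{-s}=\eps$, so that $s\le C(j+1)$. Put
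\[
\Delta(z,z')=\frac{\|z-z'\|^2+(r(z)-r(z'))^2}{2r(z)r(z')}\le\frac{\|z-z'\|^2}{r(z)r(z')}.
\]
Since Gaussian kernels on Hilbert space are positive semidefinite, so is
\[
(1+\Delta(z,z'))^{-s}=\frac{(2r(z)r(z'))^s}{\Gamma(s)}\int_0^\infty t^{s-1}e^{-tr(z)^2}e^{-tr(z')^2}e^{-t\|z-z'\|^2}\,dt.
\]
This kernel therefore equals $\langle u_z,u_{z'}\rangle$ for some unit vectors $u_z$, and $\|u_z-u_{z'}\|^2\le2s\Delta(z,z')$.

Apply Lemma~\ref{lem:sketch} to $(u_v)_{v\in\Net_{j+1}}$. Set $Q(z)=r(z)F(u_z)$ and $\Psi_j=(L,Q)$. The dimension is at most $C^{j+1}m$. If $r(z)\le r(z')$, then
\[
\|Q(z)-Q(z')\|\le|r(z)-r(z')|+r(z)\|u_z-u_{z'}\|\le(1+\sqrt{2s})\|z-z'\|,
\]
which gives the Lipschitz bound.

Let $q(z)=\langle e_v,Q(z)\rangle$. Then $|q|\le r$, and $q(z)/r(z)$ is within $\eps$ of $(1+\Delta(z,v))^{-s}$. If $\|z-v\|\ge r(v)/8$, then $r(z)\le9\|z-v\|$, so $\Delta(z,v)\ge1/144$. This proves \eqref{eq:tail}. If $\|z-v\|\le r(v)/49$, then $\Delta(z,v)\le1/(48\cdot49)$, so $(1+\Delta(z,v))^2\le145/144$. Thus $q(z)/r(z)\ge\sqrt\eps-\eps$, which proves \eqref{eq:peak}.
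\end{proof}

Next we list the places where a repair may be made. A \emph{site of level $j$}, for $1\le j\le J$, is a couple $b=(j,v)$ with $v\in\Net_{j+1}$ and $r_{j+1}(v)\le r_j(v)/4$. We write
\[
r_b=r_j(v),\qquad S_b=B^\circ(v,r_b/4),\qquad U_b=B^\circ(v,r_b),\qquad\phi_b(z)=\big(r_b/4-\|z-v\|\big)_+.
\]
The function $\phi_b$ is $1$-Lipschitz and vanishes outside $S_b$. A set $A$ of sites is \emph{admissible} if any two distinct $b,b'\in A$ with $S_b\cap S_{b'}\ne\emptyset$ have levels differing by more than $12$. Let $\mathcal A_j$ be the family of admissible sets whose sites all have level at most $j$. The \emph{trace} of $A$ at a point $z$ is $\{b\in A:z\in S_b\}$.

\begin{lemma}[Geometry of sites]\label{lem:sites}\hfill
\begin{enumerate}
\item[(i)] Every $j$-far pair $P$ of level $j$ can be written as $\{x,y\}$ and assigned a site $b=b(P)=(j,v)$ so that
\[
r_j(x)>K^{-j}|P|,\qquad\|x-v\|\le r_b/49,\qquad\|y-v\|\ge r_b/8.
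\]
\item[(ii)] In this situation, if a site $b'$ of level at most $j$ satisfies $S_b\cap S_{b'}\ne\emptyset$, then $x\in U_{b'}$.
\item[(iii)] At any given point, the sets in $\mathcal A_j$ have at most $W_j=2^j\exp(m\theta^j/8)$ different traces.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $P$ is $j$-far, $j\ge1$. Name the endpoints so that $r_j(x)>K^{-j}|P|$. By \eqref{eq:level}, $r_{j+1}(x)\le r_j(x)/100$. By \eqref{eq:net} there is $v\in\Net_{j+1}$ with $\|x-v\|\le r_j(x)/50$ and $r_{j+1}(v)\le r_j(x)/100$. Then $r_j(v)\ge\frac{49}{50}r_j(x)$, so $(j,v)$ is a site and $\|x-v\|\le r_b/49$. Finally, $\|y-v\|\ge r_j(x)-\|x-v\|\ge\frac{47}{49}r_b$.

(ii) Let $b'=(i,v')$ and $z\in S_b\cap S_{b'}$. Then $\frac34r_b\le r_j(z)\le r_i(z)\le\frac54r_{b'}$. Hence
\[
\|x-v'\|\le\big(\tfrac1{49}+\tfrac14\big)\tfrac53r_{b'}+\tfrac14r_{b'}<r_{b'}.
\]

(iii) Fix $z$. If $z\in S_b$ and $b=(i,v)$, then $B(v,r_{i+1}(v))$ lies within distance $r_b/2<r_i(z)$ of $z$. For fixed $i$ these balls are disjoint, and each has at least $k/V_{i+1}$ points. By \eqref{eq:light}, at most $V_{i+1}/V_i=\exp(m\theta^i/16)$ sites $b$ of level $i$ satisfy $z\in S_b$. The levels occurring in a trace form a subset $I$ of $\{1,\dots,j\}$ with gaps larger than $12$, and each occurs once. Since $\theta^{13}>2$, we have $\sum_{i\in I}\theta^i\le2\theta^j$. There are at most $2^j$ choices of $I$.
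\end{proof}

We now define the random maps. Let $G_j$ be $m\times p_j$ matrices with standard Gaussian entries. For each site $b$, let $\xi_b$ be uniform in the unit ball of $\R^m$. All entries and vectors are independent. For a set $A$ of sites, put
\[
f_A(z)=\frac1{\sqrt m}\sum_{j=0}^J\omega_jG_j\Psi_j(z)+\sum_{b=(j,v)\in A}2^{-j}\phi_b(z)\,\xi_b.
\]
Recall that $\E\|G_j\|_{\rm op}\le\sqrt m+\sqrt{p_j}$ \cite[Theorem 7.3.1]{Ver}. We can therefore take $\omega_j=C_0^{-j-1}$, with $C_0$ depending only on $K$, so that the expected Lipschitz constant of $f_\emptyset$ is at most $1$. In an admissible set, the sites of a given level $j$ have disjoint sets $S_b$. They add at most $2\cdot2^{-j}$ to the Lipschitz constant. By Markov's inequality,
\begin{equation}\label{eq:lip}
\Pr\big[f_A\text{ is $4$-Lipschitz for every admissible }A\big]\ge\tfrac12.
\end{equation}

\begin{lemma}[Collisions are nearly pairwise independent]\label{lem:prob}
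Let $A$ be a fixed set of sites, and let $P$ be a pair of level $j$.
\begin{enumerate}
\item[(i)] $P$ is bad for $f_A$ with probability at most $(C^{j+1}\delta)^m$.
\item[(ii)] Suppose that $P$ is $j$-far and $b=b(P)\notin A$. Let $P'$ be a $j$-far pair of level $j'\le j+12$, possibly equal to $P$. Then
\[
\Pr\big[P\text{ is bad for }f_A\text{ and }P'\text{ is bad for }f_{A\cup\{b\}}\big]\le(C^{j+1}\delta)^{2m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_\emptyset=m^{-1/2}G\Psi$, where $\Psi=\bigoplus_i\omega_i\Psi_i$ and $G$ is a Gaussian matrix. A ball of radius $a\sqrt m$ in $\R^m$ has volume at most $(2\pi e)^{m/2}a^m$. Let $D,D'$ be balls of radii $a,a'$ with arbitrary centers. Bounding Gaussian densities by their maxima gives
\begin{equation}\label{eq:gauss}
\Pr\Big[\frac{Gw}{\sqrt m}\in D\Big]\le\Big(\frac{\sqrt e\,a}{\|w\|}\Big)^m,\qquad
\Pr\Big[\frac{Gw}{\sqrt m}\in D,\ \frac{Gw'}{\sqrt m}\in D'\Big]\le\Big(\frac{e\,aa'}{\|w\wedge w'\|}\Big)^m.
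\end{equation}
Here $\|w\wedge w'\|$ is the area of the parallelogram spanned by $w$ and $w'$.

(i) Let $P=\{x,y\}$ and $w=\Psi(x)-\Psi(y)$. Lemma~\ref{lem:features}(i) gives $\|w\|\ge\omega_j|P|/4$. Condition on all the vectors $\xi$, and apply \eqref{eq:gauss} with $a=\delta K^j|P|$.

(ii) Take $x,y,v$ as in Lemma~\ref{lem:sites}(i). Write $P'=\{x',y'\}$ and $\eps=\eps_j$.

\emph{Case 1: $|P'|\le r_b/\eps$ and an endpoint, say $x'$, satisfies $\|x'-v\|<r_b/8$.} Since $|P'|\ge r_j(x')\ge7r_b/8$, the point $y'$ lies outside $S_b$. So
\[
\phi_b(x')-\phi_b(y')\ge r_b/8\ge\eps|P'|/8.
\]
Condition on everything except $\xi_b$. This determines $f_A$, because $b\notin A$. Comparing volumes, the conditional probability that $P'$ is bad for $f_{A\cup\{b\}}$ is at most $(8\cdot2^jK^{j'}\delta/\eps)^m\le(C^{j+1}\delta)^m$. Now apply (i) to $P$.

\emph{Case 2: otherwise.} Let $q$ be the functional of Lemma~\ref{lem:features}(ii) for $v$. Each endpoint $z$ of $P'$ satisfies $|q(z)|\le2\eps|P'|$. If $\|z-v\|\ge r_b/8$, this follows from \eqref{eq:tail} because $P'$ is $j$-far. If not, then $|P'|>r_b/\eps$, while $|q(z)|\le r_j(z)\le9r_b/8$. Thus
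\[
|q(x')-q(y')|\le4\eps|P'|.
\]
On the other hand, \eqref{eq:tail}, \eqref{eq:peak} and $r_j(y)\le|P|$ give
\[
q(x)-q(y)\ge\tfrac12K^{-j-1}K^{-j}|P|-2\eps|P|=(K/2-2)\eps|P|\ge48\eps|P|.
\]
Let $g$ be a $1$-Lipschitz $j'$-functional with $g(x')-g(y')\ge|P'|/4$. Then
\[
\det\begin{pmatrix}q(x)-q(y)&q(x')-q(y')\\ g(x)-g(y)&g(x')-g(y')\end{pmatrix}\ge(12-4)\,\eps|P||P'|.
\]
Put $w'=\Psi(x')-\Psi(y')$. The functions $\omega_jq$ and $\omega_{j'}g$ are inner products of $\Psi$ with vectors of norm at most $1$. Hence $\|w\wedge w'\|\ge8\omega_j\omega_{j'}\eps|P||P'|$. Condition on all the vectors $\xi$, and apply \eqref{eq:gauss} with $a=\delta K^j|P|$ and $a'=\delta K^{j'}|P'|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\emph{Step 1: a good outcome.} Consider the following properties, required for all $0\le j\le J$ and all $A\in\mathcal A_j$.
\begin{enumerate}
\item[(a)] No $j$-close pair of level at most $j+12$ is bad for $f_A$.
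\item[(b)] If a $j$-far pair $P$ of level $j$ is bad for $f_A$ and $b=b(P)\notin A$, then no $j$-far pair of level at most $j+12$ that meets $U_b$ is bad for $f_{A\cup\{b\}}$.
\end{enumerate}
The value $f_A(z)$ depends on $A$ only through its trace at $z$. For given $j$, property (a) thus involves at most $k^2/V_j$ pairs and $W_j^2$ choices of traces. Property (b) involves at most $k^2$ pairs $P$, at most $k^2/V_j$ second pairs by \eqref{eq:light}, and $W_j^4$ choices of traces. We have $W_j^4/V_j=16^j\exp(m-m\theta^j/2)$ and $k^2\delta^m=\lambda^m$. By Lemma~\ref{lem:prob}, the probability that (a) or (b) fails is at most
\[
(\lambda^m+\lambda^{2m})\sum_{j\ge0}\big(C^{j+1}e^{-\theta^j/2}\big)^m.
\]
Since $C^{j+1}e^{-\theta^j/2}\le C'2^{-j}$ for a constant $C'$ depending only on $K$, this is at most $4(C'\lambda)^m$. Fix $\lambda$ with $C'\lambda\le1/10$. By \eqref{eq:lip}, we can fix an outcome for which (a) and (b) hold and $f_A$ is $4$-Lipschitz for every admissible $A$.

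\emph{Step 2: repair.} Call an admissible set $A$ \emph{clean} if, for every site $b'\in A$, of level $i$ say,
\begin{itemize}
\item no pair of level less than $i$ is bad for $f_A$, and
\item no pair of level at most $i+12$ that meets $U_{b'}$ is bad for $f_A$.
\end{itemize}
The empty set is clean. Let $A$ be a clean set of maximal cardinality. We claim that $f_A$ has no bad pair.

Suppose otherwise, and let $P$ be a bad pair of minimal level $j$. Since $A$ is clean, $A\in\mathcal A_j$. By (a), $P$ is $j$-far, so $b=b(P)$ is defined. Suppose that some $b'\in A$ of level at least $j-12$ had $S_b\cap S_{b'}\ne\emptyset$. Then $P$ would meet $U_{b'}$ by Lemma~\ref{lem:sites}(ii), which is impossible for a clean set. Hence $b\notin A$ and $A\cup\{b\}\in\mathcal A_j$.

Let $P'$ be any pair of level at most $j+12$ that is bad for $f_{A\cup\{b\}}$. By (a) it is $j$-far, and by (b) it avoids $U_b$. The maps $f_A$ and $f_{A\cup\{b\}}$ agree outside $U_b$, so $P'$ was already bad for $f_A$. The two conditions above therefore persist for the sites of $A$. They also hold for $b$, the first by the minimality of $j$. So $A\cup\{b\}$ is clean, a contradiction.

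The map $f=f_A/4$ proves the theorem with $c_K=\lambda/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $(\X,d)$ have $k$ points. A $1$-Lipschitz map $\Phi$ from $\X$ into a Hilbert space is an \emph{$(\alpha,M)$-model} if, for all $j\ge1$ and $x,z\in\X$,
\begin{equation}\label{eq:model}
d(x,z)\ge Mr_j(x)\quad\Longrightarrow\quad\|\Phi(x)-\Phi(z)\|\ge\frac{d(x,z)}{4^j\alpha}.
\end{equation}
A model is injective, since $r_j\equiv0$ for large $j$.

\begin{lemma}[Transfer]\label{lem:transfer}
If $\X$ has an $(\alpha,M)$-model with $M\ge25$, then $\tau_m(\X)\le C_M\,\alpha\,k^{2/m}$, where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:adaptive} to $\Y=\Phi(\X)$ with $K=4M$. Fix $x\ne y$ and let $R=d(x,y)$. Let $t\ge0$ be least such that $r_{t+1}(x)\le M^{-t-1}R$. Then $r_t(x)>M^{-t}R$. By \eqref{eq:model}, every $z$ with $d(x,z)\ge M^{-t}R$ satisfies
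\[
\|\Phi(x)-\Phi(z)\|\ge\rho:=K^{-t}R/(4\alpha).
\]
In particular this holds for $z=y$. If $t\ge1$, fewer than $k/V_t$ points lie in $B(x,M^{-t}R)$. So the radius $r_t(\Phi(x))$, computed in $\Y$, is at least $\rho$; for $t=0$ it is infinite. Theorem~\ref{thm:adaptive} gives
\[
\|f(\Phi(x))-f(\Phi(y))\|\ge c_Kk^{-2/m}K^t\rho=c_Kk^{-2/m}R/(4\alpha).
\]
As $f\circ\Phi$ is $1$-Lipschitz, the lemma follows.
\end{proof}

\begin{lemma}[Existence of models]\label{lem:model}
There is a universal $M\ge25$ such that every finite metric space has a $(Cm,M)$-model, and every finite subset of $\ell_1$ has a $(C\sqrt m,M)$-model.
\end{lemma}

\begin{proof}
Fix $j\ge1$ and let $n=\lceil\log_2V_j\rceil$, so that $1\le n\le2m\theta^j$. We construct a $1$-Lipschitz map $\Phi_j$ such that, whenever $R=d(x,z)\ge Mr_j(x)$, the distance $\|\Phi_j(x)-\Phi_j(z)\|$ is at least $cR/n$ in general and at least $cR/\sqrt n$ in $\ell_1$. Since $2\theta\le4$, the map $\bigoplus_{j\ge1}2^{-j}\Phi_j$ is then the required model. We may assume $R>0$.

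For $0\le\ell\le n$, let $s_\ell(u)$ be the least radius of a closed ball around $u$ with at least $2^{-\ell}k$ points. Each $s_\ell$ is $1$-Lipschitz, and $s_n\le r_j$. Let $E_\ell$ contain each point independently with probability $1-\exp(-2^\ell/k)$. Regard $g_\ell(u)=d(u,E_\ell)$ as an element of $L_2$, with the convention $d(u,\emptyset)=0$. Then $g_\ell$ is $1$-Lipschitz. If $B_1,B_2$ are disjoint, $\card B_1\ge2^{-\ell}k$ and $\card B_2\le2^{2-\ell}k$, then
\begin{equation}\label{eq:hit}
\Pr[E_\ell\text{ meets }B_1\text{ and misses }B_2]\ge(1-e^{-1})e^{-4}.
\end{equation}

\emph{General metrics.} Let $\rho_\ell=\min\{R/3,s_\ell(x),s_\ell(z)\}$. Then $\rho_0=R/3$ and $\rho_n\le R/25$. Suppose $\rho_\ell<\rho_{\ell-1}$. The closed $\rho_\ell$-ball around one of $x,z$ has at least $2^{-\ell}k$ points. The open $\rho_{\ell-1}$-ball around the other is disjoint from it and has fewer than $2^{1-\ell}k$ points. By \eqref{eq:hit},
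\[
\|g_\ell(x)-g_\ell(z)\|\ge c(\rho_{\ell-1}-\rho_\ell).
\]
By Cauchy--Schwarz, the squares of these norms sum to at least $cR^2/n$. Take $\Phi_j=(n+1)^{-1/2}\bigoplus_\ell g_\ell$.

\emph{Subsets of $\ell_1$.} For $\sigma\in2^{\mathbb Z}$, let $Z_\sigma$ be as in \eqref{eq:CNR}, and put
\[
\chi_\sigma(s)=\big(\min\{s-\beta\sigma/2,\ 2\kappa\beta\sigma-s\}\big)_+,\qquad
\psi_\ell(u)=\bigoplus_{\sigma\in2^{\mathbb Z}}\min\{d(u,Z_\sigma),\chi_\sigma(s_\ell(u))\}.
\]
Each summand is a $1$-Lipschitz map into $L_2$, and at most $C$ summands are nonzero at any point. So $\Phi_j=cn^{-1/2}\bigoplus_\ell(g_\ell,\psi_\ell)$ is $1$-Lipschitz for small $c$. It remains to show that
\begin{equation}\label{eq:goal}
\sum_{\ell=0}^n\big(\|g_\ell(x)-g_\ell(z)\|^2+\|\psi_\ell(x)-\psi_\ell(z)\|^2\big)\ge cR^2.
\end{equation}

Take the largest $\sigma\in2^{\mathbb Z}$ with $\sigma\le R$ and $\kappa\beta\sigma\le R/3$, and let $a=\beta\sigma$. For a large enough universal $M$ we have $a\ge R/M\ge r_j(x)$, so $\card B(x,a)\ge2^{-n}k$. Put $\Lambda=\card B(x,\kappa a)/\card B(x,a)$.

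Suppose $\Lambda\ge2$. At least $\lfloor\log_2\Lambda\rfloor$ integers $\ell\in[0,n]$ satisfy $\card B(x,a)<2^{-\ell}k\le\card B(x,\kappa a)$. For each of them, $a<s_\ell(x)\le\kappa a$, so $\chi_\sigma(s_\ell(x))\ge a/2$. Then \eqref{eq:CNR} gives $\|\psi_\ell(x)-\psi_\ell(z)\|^2\ge ca^2/(1+\log\Lambda)$, and \eqref{eq:goal} follows.

Suppose $\Lambda<2$. Choose $\ell\in[0,n]$ with $2^{-\ell}k\le\card B(x,a)<2^{1-\ell}k$. If $\card B(z,3a/2)\le\card B(x,a)$, apply \eqref{eq:hit} with $B_1=B(x,a)$ and $B_2=B(z,3a/2)$. Otherwise, apply it with $B_1=B(z,3a/2)$ and $B_2=B(x,2a)$. In both cases $\|g_\ell(x)-g_\ell(z)\|\ge ca$, which again gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Hard subsets of a grid]\label{lem:lower}
For all integers $h\ge1$ and $L\ge2$ there is $\X\subset\mathbb Z^{2h+3}$ with at most $(1600L)^h$ points such that
\[
\tau_{2h}(\X,\ell_2)\ge L\quad\text{and}\quad\tau_{2h}(\X,\ell_1)\ge L\sqrt{2(h+1)}.
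\]
\end{lemma}

\begin{proof}
Put $n=L(h+1)$. Let $\Sigma$ be the set of nonnegative vectors in $\R^{2h+3}$ with at most $h+1$ nonzero coordinates and coordinate sum $n$. This is the $h$-skeleton of a $(2h+2)$-simplex. Let $\X$ be the set of nonnegative integer vectors with at most $h+1$ nonzero coordinates and coordinate sum within $h+1$ of $n$. Then
\[
\card\X\le2^{2h+3}(2h+3)\binom{n+2h+1}{h}\le160^h\big(e(2L+3)\big)^h\le(1600L)^h.
\]

Let $f:\X\to\R^{2h}$ be $1$-Lipschitz for either norm. For $p\in\Sigma$, round each coordinate independently to an adjacent integer, preserving its mean. This produces a random point $Z_p\in\X$ whose support lies in that of $p$. The map
\[
F(p)=\E f(Z_p)=\sum_{z\in\X}f(z)\prod_i\big(1-|p_i-z_i|\big)_+
\]
is continuous on $\Sigma$. At most $h+1$ coordinates of $Z_p$ are random. Resampling one of them changes it with probability at most $1/2$, and then changes $f(Z_p)$ by at most $1$. The Efron--Stein inequality, summed over the components of $f$, gives
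\[
\E\|f(Z_p)-F(p)\|^2\le(h+1)/4.
\]

By the van Kampen--Flores theorem, $F(p)=F(p')$ for some $p,p'$ with disjoint supports. Rounding them independently, we find $z,z'\in\X$ with disjoint supports and $\|f(z)-f(z')\|\le\sqrt{(h+1)/2}$. But
\[
\|z-z'\|_1\ge2(L-1)(h+1)\ge L(h+1),\qquad\|z-z'\|_2\ge\frac{\|z-z'\|_1}{\sqrt{2(h+1)}}\ge L\sqrt{\frac{h+1}2}.
\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (i) is Theorem~\ref{thm:adaptive} with $K=100$ and $t=0$. Lemmas~\ref{lem:transfer} and~\ref{lem:model} give the upper bounds in (ii) and (iii) with $m$ in place of $m_*$. If $m>\log_2k$, apply them in dimension $m'=\lceil\log_2k\rceil\le m$, for which $k^{2/m'}\le4$.

For the lower bounds, note that $m\le2h$ and $T\ge T_1$. If $k^{1/h}\ge3200$, apply Lemma~\ref{lem:lower} with $L=\lfloor k^{1/h}/1600\rfloor$. Otherwise $k^{1/h}$ is bounded, and it suffices that $T_2\ge1$ and $T_1\ge\sqrt{\lfloor\log_2k\rfloor}$. The latter is Enflo's bound~\cite{Enflo} for the Euclidean distortion of the Hamming cube.
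\end{proof}

\appendix[Linear maps are not optimal]

\begin{proposition}\label{prop:linear}
Fix an even $m\ge6$. For all large $k$ there is a Euclidean set of at most $k$ points on which every linear embedding into $\R^m$ has distortion at least $c_m\,k^{2/m}(\log k)^{1/2-2/m}$, where $c_m>0$ depends only on $m$.
\end{proposition}

\begin{proof}
Let $n$ be the largest integer with $5^{(m+3)n}+1\le k/2$. It is of order $\log k$. In $(\R^{m+3})^n$, take the origin and a $\frac12$-net of the unit sphere with at most $5^{(m+3)n}$ points. In each of the $n$ orthogonal factors, add a copy of the set from Lemma~\ref{lem:lower} with $h=m/2$ and $L=\lfloor(k/2n)^{2/m}/1600\rfloor$.

A linear map $A$ that is $1$-Lipschitz on the union has operator norm at most $2$. Its squared Hilbert--Schmidt norm is therefore at most $4m$, so its restriction to some factor has norm at most $2\sqrt{m/n}$. By Lemma~\ref{lem:lower}, two distinct points in that factor satisfy $\|Az-Az'\|\le2\sqrt{m/n}\,\|z-z'\|/L$. The distortion is thus at least $\frac12L\sqrt{n/m}$.
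\end{proof}

\end{document}
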